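\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\Opt}{\mathbf{Opt}}
\newcommand{\Att}{\mathsf{Attack}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cost}{\mathrm{cost}}
\let\vec\mathbf
\let\epsilon\varepsilon
\let\phi\varphi

\begin{document}

\title{The Optimal Exponent of Robustness Verification for Classifier Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Exponent of Ensemble Verification}
\institute{}
\maketitle

\begin{abstract}
Gross, Jansen, P\'erez, and Raaijmakers proved that it is NP-hard to decide whether a randomized attack can force expected loss $\alpha$ on each of $k$ classifiers.
We show that the problem is NP-complete for every fixed rational $\alpha\in(0,1)$, already for linear classifiers and one data point.
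We then determine its exponential complexity in terms of the optimal base $2^\sigma$ for circuit satisfiability.
If the perturbations that fool a classifier form a union of $q$ given polyhedra, the optimal base in $k$ is exactly $(q+1)^\sigma$.
For $q=1$ we also settle every approximate version: for telling loss at least $\alpha$ from loss below $\beta$, the optimal base is $B(\alpha,\beta)^\sigma$, with $B$ in closed form.
Finally, for low and for high thresholds, a single data point admits a strictly smaller value than $B$, which we prove optimal outside an explicit range.
No result assumes a complexity hypothesis.
\end{abstract}

\section{Introduction}
Small perturbations of an input can change the answer of a learned classifier.
A common defence is to keep an \emph{ensemble} of classifiers and to hide which member is in use.
The attacker is then in a zero-sum game and generally has to randomize~\cite{PS19}.
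The \emph{value} of a randomized attack is the smallest expected loss that it causes to a member, and verifying the ensemble means bounding the value of all attacks.

Gross et al.~\cite{GJPR20} formalized this task.
Their main theorem says that it is \NP-hard to decide whether an attack of value at least $\alpha$ exists.
The reduction takes $\alpha=1$ and imports its hardness from the verification of a single neural network~\cite{Katz17}.
It does not tell us how much difficulty is due to the ensemble itself, how the running time must grow with the number $k$ of members, or what a verifier gains by tolerating an error in the value.

We answer these questions for ensembles whose members are individually easy to verify.
We call an instance \emph{$q$-convex} if the perturbations that fool a member at a data point are given as a union of $q$ polyhedra.
Linear classifiers with $q+1$ labels are the basic example.
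Let $\sigma\in[0,1]$ be the optimal exponent of circuit satisfiability in the number of inputs.
We know of no algorithm that shows $\sigma<1$.

First, we treat exact verification (Theorem~\ref{thm:exact}).
It is \NP-complete for every fixed $\alpha\in(0,1)$, even with linear members and one data point.
On $q$-convex instances the optimal base of the running time is $(q+1)^{\sigma}$.

Second, as our main result, we determine the whole trade-off between time and precision on $1$-convex instances (Theorem~\ref{thm:gap}).
For all $0<\beta<\alpha<1$, the optimal base for telling value at least $\alpha$ from value below $\beta$ is $B(\alpha,\beta)^{\sigma}$, where $B=2^E$ is given by Equation~\eqref{eq:E}.
For example, $B(\frac23,\frac13)=3/2^{4/3}\approx1.191$ and $B(\frac15,\frac1{10})=\frac54$.
The reduction has to create a gap without losing any constant factor in $k$.
It does so with a code of optimal rate that a linear program of polynomial size can list-decode.

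Third, we show that the data set affects the exponent (Theorem~\ref{thm:single}).
With one data point and low or high thresholds, the verifier can exploit that an attack has to reach all members from the same point.
For instance, the optimal base at $(\frac15,\frac1{10})$ drops from $1.25^\sigma$ to about $1.205^\sigma$.

\subsection*{Related work}
Perdomo and Singer~\cite{PS19} attack $k$ linear classifiers with $\ell$ labels by running multiplicative weights on top of a search through $\ell^k$ regions.
Our algorithms keep this outer loop.
They also prove hardness of the \emph{best response} to a given distribution over linear classifiers, as do Meunier et al.~\cite{Meunier21} and Gnecco Heredia et al.~\cite{Gnecco25}.
Those results concern $p$-norms with $p>1$.
They do not address the value of the game at a fixed threshold, or the base of the running time.
For single networks, \NP-completeness~\cite{Katz17,SL21} and hardness in the input dimension~\cite{Froese25} are known.

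The closest work on exponential-time approximation is by Esmer et al.~\cite{Esmer22,Esmer23}.
They find the optimal base of approximate brute-force search for monotone subset problems that are accessed through a membership oracle.
The expression $1+z(r)$ in Equation~\eqref{eq:E} is theirs, and our algorithms use covering families as theirs do.
Their lower bound counts oracle queries, whereas ours applies to algorithms that see the networks.
Our theorems do not rely on the exponential time hypothesis (see~\cite{MIT26} on replacing it).

We borrow several further ideas.
Encoding variables by blocks of constant weight comes from Cygan et al.~\cite{Cygan16}.
Our code is a random tree code, as in sequential decoding~\cite{Woz57}, and our linear program is a Sherali--Adams relaxation~\cite{SA90}.
Marx~\cite{Marx13} used perfect hashing to create gaps for monotone circuits, and it plays a similar role here.

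\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and $w(S)=\sum_{i\in S}w_i$.
Logarithms are binary, $0\log0=0$, and $H$ is the binary entropy function.
All numbers in an input are rational.

\subsection{Neural-network classifiers}
A \emph{neural network} $f\colon\Reals^d\to\Reals^\ell$ alternates affine maps with the coordinate-wise function $\ReLU(y)=\max(0,y)$.
Its classifier returns the label with the largest score $f_j$.
As in~\cite{GJPR20}, the label is undefined in case of a tie.
A classifier is \emph{linear} if $f$ is affine.\footnote{In~\cite{GJPR20}, ReLU is also applied to the scores. This does not affect our hard instances, in which the score of label $1$ is always positive.}
For a polyhedron $P=\{\vec y: M\vec y\le\vec m\}$, the function
\[\pen_P(\vec y)=\textstyle\sum_j\ReLU\big((M\vec y-\vec m)_j\big)\]
needs one hidden layer. It is zero on $P$ and positive elsewhere.

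\subsection{Exponents}
The \emph{exponent} of a problem with parameter $k$ is the infimum of all $e$ such that a bounded-error randomized algorithm solves it in time $2^{ek}$ times a polynomial in the input length.
We denote by $\sigma$ the exponent of satisfiability of Boolean circuits, with the number of inputs as the parameter.

For $0\le b\le a\le1$ let
\[R(a,b)=(a-b)\log(a-b)-a\log a-(1-b)\log(1-b).\]
This continuous function equals $H(b)-aH(b/a)$ for $a>0$, and it is positive for $0<b\le a<1$.
It is invariant under the \emph{mirror map} $(a,b)\mapsto(1-b,1-a)$.
If $ak$ and $bk$ are integers, the entropy estimate for binomial coefficients gives
\begin{equation}\label{eq:binom}
\log\binom{k}{bk}-\log\binom{ak}{bk}=kR(a,b)\pm O(\log k).
\end{equation}
We also use the coordinates $b$ and $r=b/a$. For $0\le b\le r\le1$ and $r>0$, put
\[F(b,r)=R(b/r,b)=H(b)-bH(r)/r,\qquad z(r)=2^{-H(r)/r}=r(1-r)^{1/r-1}.\]
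The derivative of $H(r)/r$ is $\log(1-r)/r^2$, so $F$ is strictly increasing in $r$ when $b>0$.
Moreover, $F$ is strictly concave in $b$, with $\partial_bF=\log\big(z(r)(1-b)/b\big)$. Hence
\begin{equation}\label{eq:peak}
\max_bF(b,r)=\log(1+z(r)),\quad\text{attained at}\quad b^*(r)=\frac{z(r)}{1+z(r)}<r.
\end{equation}

\section{Problem Statement}
We use the model of~\cite{GJPR20}.
An \emph{instance} consists of neural-network classifiers $c_1,\dots,c_k$, called \emph{members}, a finite labelled data set $X\subseteq\Reals^d$, and a bound $\epsilon$.
A \emph{perturbation} is a vector $\delta$ with $\|\delta\|_1\le\epsilon$.
It \emph{fools} member $i$ at $\vec x\in X$ if $c_i(\vec x+\delta)$ is undefined or differs from the label of $\vec x$.
A set $S\subseteq[k]$ is \emph{foolable} at $\vec x$ if some perturbation fools all members of $S$ at $\vec x$.

\begin{definition}[Misclassification value]
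A \emph{deterministic attack} assigns a perturbation $\delta(\vec x)$ to every $\vec x\in X$.
A \emph{randomized attack} is a finitely supported distribution $\mathbb P$ over deterministic attacks. Its \emph{value} is
\[\Val(\mathbb P)=\min_{i\in[k]}\frac1{|X|}\sum_{\vec x\in X}\Pr_{\delta\sim\mathbb P}[\delta(\vec x)\text{ fools $i$ at }\vec x].\]
We write $\Opt$ for the largest value of a randomized attack.
\end{definition}

\begin{definition}[Verification with two thresholds]
For fixed rationals $\beta\le\alpha$, the problem $\Att(\alpha,\beta)$ is to accept all instances with $\Opt\ge\alpha$ and to reject all instances with $\Opt<\beta$. Its parameter is $k$.
\end{definition}
Thus $\Att(\alpha,\alpha)$ is the problem of~\cite[Theorem~1]{GJPR20} with $\alpha$ fixed.

\begin{definition}[Convex instances]
An instance is \emph{$q$-convex} if it comes with at most $q$ systems of linear inequalities for each $i$ and $\vec x$, such that a perturbation fools $i$ at $\vec x$ if and only if it satisfies one of them.
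\end{definition}
For linear members with $\ell$ labels one can take $q=\ell-1$.
In all our hard instances the systems can be read off the weights.
A single member of a $q$-convex instance is verified by $q|X|$ linear programs, so any hardness is due to the ensemble.

\section{Theoretical Results}
In this section we state the three theorems and give the reductions.
The matching algorithms follow in Sec.~\ref{sec:alg}.

\subsection{Bounding the number of attacks}
We start with a standard consequence of linear programming.
It replaces the bound $(|X|+1)^k$ of~\cite{GJPR20} by $k$.

\begin{proposition}\label{prop:lp}
Some optimal randomized attack has polynomial bit size and uses at most $k$ deterministic attacks.
With $w$ ranging over the distributions on $[k]$,
\begin{equation}\label{eq:dual}
\Opt=\min_w\frac1{|X|}\sum_{\vec x\in X}\max\{w(S):S\text{ is foolable at }\vec x\}.
\end{equation}
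\end{proposition}
\begin{proof}
Each choice of foolable sets $S_{\vec x}$ gives a loss vector $\frac1{|X|}\sum_{\vec x}\mathbf 1_{S_{\vec x}}$.
Then $\Opt$ is the largest $v$ such that a convex combination of these finitely many vectors dominates $(v,\dots,v)$.
This is a linear program with $k+1$ rows, and its dual is~\eqref{eq:dual}.
A basic optimal solution has polynomial bit size and at most $k+1$ nonzero variables.
One of them is $v$, unless $\Opt=0$, in which case any attack is optimal.

Next, take a perturbation that fools a set $S$ at $\vec x$.
For each member of $S$, record the activation pattern and a wrong label whose score is at least that of the true label.
These data define a system of non-strict linear inequalities of polynomial size, and all its solutions fool $S$.
It has a solution of norm at most $\epsilon$, hence also one of polynomial bit size.\qed
\end{proof}

\subsection{The complexity of exact verification}

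\begin{theorem}\label{thm:exact}
Fix a rational $\alpha\in(0,1)$ and integers $\ell\ge2$ and $q\ge1$.
\begin{enumerate}
\item[(a)] $\Att(\alpha,\alpha)$ is \NP-complete, and it remains so for linear members with $\ell$ labels and one data point.
\item[(b)] If this restricted problem has exponent below $e\log\ell$, then for every $r\ge2$ and all large $\kappa$, cliques of size $\kappa$ in $r$-uniform hypergraphs with $N$ vertices can be detected in randomized time $O(N^{e\kappa})$.
\item[(c)] On $q$-convex instances, $\Att(\alpha,\alpha)$ has exponent exactly $\sigma\log(q+1)$.
\end{enumerate}
\end{theorem}
By~(b), the base $\ell$ of Perdomo and Singer's search is optimal for linear members unless the hyperclique hypothesis~\cite{LVW18} fails.

\begin{proof}
(a) Membership in \NP{} follows from Proposition~\ref{prop:lp}.
For hardness, apply Lemma~\ref{lem:linear} below to 3-SAT with $t=2$ and $v=1$, using two words of $\Sigma$ as truth values.

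(b) In the same lemma, let $t$ be a multiple of $\ell$ and $v=t(\ell-1)/\ell$.
Then $|\Sigma|\ge\ell^t/(t+1)$.
Encode each of the $\kappa$ vertices by $\lceil\log N/\log|\Sigma|\rceil$ variables.
For every $r$ of the $\kappa$ vertices, add a constraint that lists the ordered hyperedges.
The resulting instance has size $N^{r+o(1)}$ and $k\le\kappa t\log N/\log|\Sigma|+O(1)$ members.
Now choose first $t$ and then $\kappa$ large enough.

(c) The upper bound is Lemma~\ref{lem:exactalg}.
Lemma~\ref{lem:circuit} gives the lower bound for the threshold $q/(q+1)$, and Lemma~\ref{lem:pad} moves this threshold to $\alpha$.\qed
\end{proof}

\subsubsection{Enforcing constraints with linear members.}
Write $\alpha=h/m$ with integers $1\le h<m$.
Fix $0<v<t$, and let $\Sigma$ be the set of words in $\{0,\dots,\ell-1\}^t$ with exactly $v$ nonzero letters.
Consider $n$ variables over $\Sigma$ and $g$ constraints, each given as a table of allowed rows.
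We assume that every variable occurs in a constraint.
An assignment is a word with $tn$ \emph{positions}, $t$ for each variable.

We take $\epsilon=1$ and the data point $\vec0$ with label $1$.
The coordinates are divided into $m$ \emph{modes}.
Mode $1$ has a coordinate $\delta_{T,\tau}$ for every constraint $T$ and every row $\tau$ of $T$.
Mode $2$ has a coordinate $\delta_i$ for every position $i$.
Each other mode has one coordinate.
We call $h-1$ of these other modes \emph{free} and the rest \emph{idle}, and we let $\mathit{free}(\delta)$ be the sum of the free coordinates.
Every member has $f_1=1$, and scores that we do not mention are $0$.
\begin{itemize}
\item For every set $J$ of $h$ modes there is a \emph{clock}. Its score $f_2$ is the sum of all coordinates in the modes of $J$.
\item For every constraint $T$ there is a \emph{guard} with $f_2=g\sum_\tau\delta_{T,\tau}+\mathit{free}(\delta)$.
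\item For every position $i$ there is a member, which we identify with $i$. Suppose that its variable occurs in $g_i$ constraints. For $j\in[\ell-1]$, its score $f_{j+1}$ is $g/g_i$ times the sum of all $\delta_{T,\tau}$ such that $\tau$ has letter $j$ at position $i$. To $f_2$ we add $(t-v)n\,\delta_i+\mathit{free}(\delta)$.
\end{itemize}

\begin{lemma}\label{lem:linear}
This instance has $tn+g+\binom mh$ linear members, and $\Opt\ge\alpha$ holds if and only if the constraints are satisfiable.
\end{lemma}
\begin{proof}
Given a satisfying assignment, choose a mode uniformly at random.
In mode $1$, put mass $1/g$ on the matching row of each constraint.
In mode $2$, spread mass $1$ evenly over the $(t-v)n$ positions with letter $0$.
In any other mode, use its unit vector.
Then every member is fooled in $h$ of the $m$ modes.

Conversely, consider an attack of value at least $\alpha$.
A perturbation fools the clock $J$ only if it is a probability vector supported on the modes of $J$.
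So it fools at most a fraction $h/m$ of the clocks, with equality only if it is a probability vector in a single mode.
All perturbations used by the attack must therefore have this form, and every set of $h$ modes has probability exactly $h/m$.
Comparing sets that differ in one mode shows that each mode has probability $1/m$.

Guards are not fooled in mode $2$ or in an idle mode.
Hence every perturbation used in mode $1$ fools all guards, and so it gives mass exactly $1/g$ to each constraint.
At most $(t-v)n$ positions are fooled in mode $2$, and none in an idle mode.
Since $\alpha tn$ positions or more are fooled on average, some perturbation $\delta$ used in mode $1$ fools at least $vn$ positions.

Now $\delta$ fools position $i$ only if all rows of positive mass that involve its variable have the same nonzero letter at $i$.
This can happen for at most $v$ positions of each variable, so it happens for exactly $v$.
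These letters determine a word of $\Sigma$.
Thus the rows of positive mass agree on all variables and form a satisfying assignment.\qed
\end{proof}

\subsubsection{Enforcing a circuit.}
Call an instance \emph{simple} if its only data point is $\vec0$, with label $1$, and all members return $1$ on inputs with a negative first coordinate.

\begin{lemma}\label{lem:circuit}
From a circuit $\Phi$ with $n$ inputs one can compute in polynomial time a simple $q$-convex instance with $k=n/\log(q+1)+O(\log n)$ members, such that $\Opt\ge q/(q+1)$ if and only if $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $k$ be a multiple of $q+1$ and $v=qk/(q+1)$.
At least $(q+1)^k/(k+1)$ words in $\{0,\dots,q\}^k$ have exactly $v$ nonzero letters.
Choose the least $k$ for which this bound is at least $2^n$.
Let $\Psi$ be a circuit of AND and NOT gates that reads such a word through indicator bits $y_{i,j}$.
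It accepts if, for some cyclic shift of the word, the last $n$ bits of its lexicographic rank among these words satisfy $\Phi$.

Define a polytope $P$ with one coordinate in $[0,1]$ for each input and gate of $\Psi$.
Require $\sum_jy_{i,j}=1$ for all $i$, $\sum_iy_{i,0}=k-v$, and output $1$.
For NOT gates require $y=1-y'$, and for AND gates $y'+y''-1\le y\le\min(y',y'')$.
Let $\epsilon$ be the number of coordinates.
Member $i$ has the scores $f_1=1+\pen_P$ and $f_{j+1}=1-\ReLU(1-y_{i,j})$ for $j\in[q]$.
It is fooled exactly by the points of $P$ with $y_{i,j}=1$ for some $j\in[q]$.

If $\Phi$ is satisfiable, a uniformly random cyclic shift of an accepted word gives value $v/k$.
If $\Opt\ge v/k$, some point of $P$ fools $v$ members.
The other $k-v$ positions then have $y_{i,0}=1$.
So all inputs are Boolean, all gates carry their true values, and $\Psi$ accepts.\qed
\end{proof}

\subsubsection{Moving the threshold.}
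Additional data points rescale the value.

\begin{lemma}\label{lem:pad}
Fix a rational $\lambda\in(0,1]$.
A simple $q$-convex instance with optimal value $v$ can be turned into $q$-convex instances with the same $k$, a constant number of data points, and optimal values $\lambda v$ and $1-\lambda(1-v)$, respectively.
\end{lemma}
\begin{proof}
Let $\lambda=h/m$.
Add a coordinate that all members ignore, and use it to make $h$ distinct copies of the data point.
Add the points $(-\epsilon-j,0,\dots,0)$ for $j\in[m-h]$.
If they get label $1$, no member is ever fooled there.
If they get label $2$, all members are always fooled there.
Now apply~\eqref{eq:dual}.\qed
\end{proof}

\subsection{The complexity of verification with a gap}
Let $0<\beta<\alpha<1$.
We call $(\alpha,\beta)$ \emph{low} if $\beta<b^*(\beta/\alpha)$, \emph{high} if its mirror image $(1-\beta,1-\alpha)$ is low, and \emph{central} otherwise.
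No pair is both low and high (see the proof of Lemma~\ref{lem:many}). Define
\begin{equation}\label{eq:E}
E(\alpha,\beta)=\begin{cases}
\log\big(1+z(\frac\beta\alpha)\big)&\text{if $(\alpha,\beta)$ is low,}\\[2pt]
R(\alpha,\beta)&\text{if $(\alpha,\beta)$ is central,}\\[2pt]
\log\big(1+z(\frac{1-\alpha}{1-\beta})\big)&\text{if $(\alpha,\beta)$ is high.}
\end{cases}
\end{equation}
By~\eqref{eq:peak} the formulas agree where the cases meet, so $E$ is continuous.

\begin{theorem}\label{thm:gap}
For all rationals $0<\beta<\alpha<1$, the exponent of $\Att(\alpha,\beta)$ on $1$-convex instances is exactly $\sigma E(\alpha,\beta)$.
The lower bound holds for members with two labels and one hidden layer.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:many}.
Lemma~\ref{lem:gap} below shows that $\Att(a,b)$ has exponent at least $\sigma R(a,b)$ on simple $1$-convex instances.
This settles the central case.

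In the low case put $r=\beta/\alpha$ and $(a,b)=(\alpha/\lambda,\beta/\lambda)$, where $\lambda$ is a rational close to $\beta/b^*(r)<1$.
Then $a<1$, since $b^*(r)<r$.
Lemma~\ref{lem:pad} reduces $\Att(a,b)$ on simple instances to $\Att(\alpha,\beta)$.
By~\eqref{eq:peak}, $R(a,b)$ can be made arbitrarily close to $\log(1+z(r))$.
In the high case, make the same choice for the mirror image, mirror the resulting pair back, and use the second construction of Lemma~\ref{lem:pad}.\qed
\end{proof}

\subsubsection{Encoding assignments as sets of members.}
Fix rationals $0<b<a<1$ and let $k$ be such that $ak$ and $u=bk$ are integers.
We encode bit strings as subsets of $\mathbb Z_k$ of size $ak$, by deleting $m=k-ak$ elements one at a time.
Before step $t$ there are $k_t=k-t+1$ elements.
A uniformly random deletion spares a given set of $u$ of them with probability $p_t=1-u/k_t\ge1/k$. Put
\[n_t=\lfloor-\log(p_1\cdots p_t)\rfloor\qquad(0\le t\le m).\]
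Then $2^{n_t-n_{t-1}}\le2k$.
Since $p_1\cdots p_m=\binom{ak}u/\binom ku$, we have $n_m\le k$, and $n_m=kR(a,b)\pm O(\log k)$ by~\eqref{eq:binom}.

Given functions $g_t\colon\{0,1\}^{n_t}\to[k_t]$, define sets $S_t(y)$ as follows.
We start from $S_0=\mathbb Z_k$.
In step $t$ we apply $g_t$ to the first $n_t$ bits of $y$ and delete the element of that rank from $S_{t-1}(y)$.
For $U\subseteq\mathbb Z_k$ let
\[\Lambda_t(U)=\{y\in\{0,1\}^{n_t}:U\subseteq S_t(y)\}.\]
We read new bits just as fast as deletions remove strings from this list, so the list stays short at every step.

\begin{lemma}\label{lem:code}
One can sample circuits for $g_1,\dots,g_m$ in time polynomial in $k$ such that, with probability at least $1-2^{-k}$, we have $|\Lambda_t(U)|\le48k^4$ for all $t$ and all $U$ of size $u$.
\end{lemma}
\begin{proof}
Let $D=24k^3$ and $K=4Dk^2$.
For each $t$ choose an independent random polynomial of degree less than $K$ over the field with $2^{3k}$ elements.
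Let $g_t(y)$ be its value at $y$, read as an integer and reduced modulo $k_t$ into $[k_t]$.
Any $K$ values of $g_t$ are independent, and each outcome has probability at most $1/k_t+2^{-3k}$.

Fix $U$ and put $e_t=2^{n_t}p_1\cdots p_t\in(\frac12,1]$.
We maintain the invariant $|\Lambda_t(U)|\le e_t(1+2Dt)$.
It holds for $t=0$, and it implies $|\Lambda_t(U)|\le2Dk=48k^4$.
Condition on $g_1,\dots,g_{t-1}$ such that it holds for $t-1$.
The set $Y$ of extensions of strings in $\Lambda_{t-1}(U)$ to length $n_t$ has size at most $K$.
Its elements therefore enter $\Lambda_t(U)$ independently, each with probability at most $p_t+k2^{-3k}$, and no other string does.
We have $Kk2^{-3k}\le D/2$, so Hoeffding's inequality gives
\[\Pr\big[|\Lambda_t(U)|>p_t|Y|+D\big]\le\exp\big(-D^2/(2K)\big)=\exp(-3k).\]
Outside this event, $|\Lambda_t(U)|\le e_t(1+2D(t-1))+D\le e_t(1+2Dt)$.
A union bound over $t$ and $U$ bounds the failure probability by $k2^k\exp(-3k)\le2^{-k}$.\qed
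\end{proof}

\subsubsection{Decoding with linear constraints.}
Let $\Phi$ be a circuit with at most $n_m$ inputs.
We build a straight-line program of polynomial size whose \emph{registers} range over domains of polynomial size.
Its input registers are a shift $y_0\in\mathbb Z_k$ and strings $y_t\in\{0,1\}^{n_t-n_{t-1}}$ for $t\in[m]$.
Every other register is defined as a function of at most two earlier ones.
A register has \emph{level at most $t$} if the program computes it from $y_0,\dots,y_t$ alone.
Besides intermediate results, the program contains:
\begin{itemize}
\item for $t\in[m]$, a register $h_t\in\mathbb Z_k$ of level at most $t$, holding $y_0$ plus the element deleted in step $t$ for the string $y_1\cdots y_t$;
\item for $0\le t<m$ and each of the first $k(48k^5)^2$ primes $p$, a \emph{name} register of level at most $t$, holding $y_0+k\cdot(y_1\cdots y_t)$ modulo $p$, with the string read as a binary number;
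\item an output register, holding the value of $\Phi$ on the first bits of $y_1\cdots y_m$.
\end{itemize}

We introduce a coordinate $\delta_{J,\tau}$ for every nonempty set $J$ of at most five registers and every assignment $\tau$ to $J$.
Let $\mathcal K$ be the cone of nonnegative vectors with the following two properties.
\begin{enumerate}
\item If $\emptyset\ne J'\subset J$, then $\delta_{J',\tau'}$ is the sum of $\delta_{J,\tau}$ over the extensions $\tau$ of $\tau'$.
\item We have $\delta_{J,\tau}=0$ if $\tau$ sets the output to $0$, or if $J$ contains a register and its arguments and $\tau$ violates the definition of that register.
\end{enumerate}
For $i\in\mathbb Z_k$, let $Z_i$ consist of the coordinates of the $m$ one-register assignments $h_t\mapsto i$. Put
\begin{equation}\label{eq:faces}
Q_i=\{\delta\in\mathcal K:\text{the coordinates of $\delta$ sum to $1$, and those in $Z_i$ are $0$}\}.
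\end{equation}
We take $\epsilon=1$ and the data point $\vec0$ with label $1$.
Member $i$ has the scores $f_1=1+\pen_{Q_i}$ and $f_2=1$, so it is fooled exactly on $Q_i$.
This instance is simple and $1$-convex.

\begin{lemma}\label{lem:gap}
Fix rationals $0<b<a<1$.
For a circuit $\Phi$ with $n$ inputs, the construction runs in randomized polynomial time with $k=n/R(a,b)+O(\log n)$.
If $\Phi$ is satisfiable, then $\Opt\ge a$.
Otherwise $\Opt<b$ with probability at least $1-2^{-k}$.
\end{lemma}
\begin{proof}
Take the least $k$ for which $ak$ and $bk$ are integers and $n_m\ge n$.
If $y$ satisfies $\Phi$, run the program on $y$ with a uniformly random shift $y_0$.
Let $\delta$ be the normalized indicator vector of the assignments that occur in this run.
It fools the members in $y_0+S_m(y)$, so each member is fooled with probability $a$.

Now assume that the bounds of Lemma~\ref{lem:code} hold and that $\Opt\ge b$.
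Then some $\delta$ fools a set $U$ of $u=bk$ members.
Call an assignment \emph{supported} if its coordinate in $\delta$ is positive.
By Property~1, supported assignments are closed under restriction, and they have supported extensions to all larger sets of at most five registers.
Since $\delta\ne\vec0$, every register has a supported value.
No supported value of $h_t$ lies in $U$.

Let $\Gamma_t$ be the set of prefixes $(y_0,\dots,y_t)$ for which $h_1,\dots,h_t\notin U$.
Then $|\Gamma_t|=\sum_{y_0}|\Lambda_t(U-y_0)|\le48k^5$.
The integers $y_0+k\cdot(y_1\cdots y_t)$ are distinct and less than $2^{2k}$, so each difference has fewer than $2k$ prime factors.
Hence, for each $t<m$, some name register of level at most $t$ is injective on $\Gamma_t$.
We prove the following by induction on $t$.
\begin{quote}
$(*_t)$ Every supported assignment to at most two registers of level at most $t$ is produced by a prefix in $\Gamma_t$.
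\end{quote}

Let $\nu$ be a name register of level at most $t-1$ that is injective on $\Gamma_{t-1}$, and let $\tau$ be a supported assignment to $\{\nu,y_t\}$.
By $(*_{t-1})$, the value $\tau(\nu)$ is the name of a unique $\pi\in\Gamma_{t-1}$.
(For $t=0$, omit $\nu$ and let $\pi$ be empty.)
Put $\pi'=(\pi,\tau(y_t))$.

We claim that for every register $x$ of level at most $t$, each supported extension of $\tau$ to $x$ gives $x$ the value computed from $\pi'$.
We go through the registers in program order.
For $x=y_t$ there is nothing to show.
For $x=y_s$ with $s<t$, apply $(*_{t-1})$ to $\{\nu,y_s\}$ and use that $\nu$ is injective.
For any other $x$, extend the assignment further to the arguments of $x$, which involves at most five registers in total.
The arguments have the values computed from $\pi'$, because they come earlier.
By Property~2, so does $x$. This proves the claim.

For $t\ge1$, the claim shows that the value of $h_t$ on $\pi'$ is supported, and hence outside $U$.
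So $\pi'\in\Gamma_t$, which is trivial for $t=0$.
Finally, any supported assignment to at most two registers of level at most $t$ extends to $\nu$ and $y_t$.
By the claim it is produced by the corresponding $\pi'$. This proves $(*_t)$.

The only supported value of the output is $1$.
By $(*_m)$ some input produces it, so $\Phi$ is satisfiable.\qed
\end{proof}

With Lemmas~\ref{lem:code} and~\ref{lem:gap}, the lower bound of Theorem~\ref{thm:gap} is proved.

\subsection{The case of a single data point}
For central thresholds our hard instances have one data point, so the exponent stays $\sigma E(\alpha,\beta)$ when $|X|=1$.
In the other two cases we added data points, and this cannot be avoided unless $\sigma=0$.
For low $(\alpha,\beta)$ define
\begin{equation}\label{eq:E1}
E_1(\alpha,\beta)=\max_{0\le\theta\le1/\alpha-1}R\Big(\frac\alpha{1-\theta\alpha},\frac\beta{1-\theta\beta}\Big).
\end{equation}
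For high $(\alpha,\beta)$, define $E_1$ by applying~\eqref{eq:E1} to the mirror image.
The function $E_1$ is continuous on both of these open regions.

\begin{theorem}\label{thm:single}
Let $(\alpha,\beta)$ be a low or high pair of rationals. Then $E_1(\alpha,\beta)<E(\alpha,\beta)$.
On $1$-convex instances with one data point, the exponent of $\Att(\alpha,\beta)$ is at most $\sigma E_1(\alpha,\beta)$.
It equals $\sigma E_1(\alpha,\beta)$ if the maximum in~\eqref{eq:E1} is attained at $\theta=0$ or at some $\theta\ge1$.
\end{theorem}
\begin{proof}
For the strict inequality we may assume that the pair is low.
At $\theta=0$ the expression in~\eqref{eq:E1} is $F(\beta,\beta/\alpha)$.
This is less than $E(\alpha,\beta)$ because $\beta\ne b^*(\beta/\alpha)$.
At $\theta>0$ the expression is $F(b,r)$ for some $b>0$ and $r<\beta/\alpha$, and $F(b,r)<F(b,\beta/\alpha)\le E(\alpha,\beta)$.

The upper bound is Lemma~\ref{lem:one}, and the lower bound for $\theta=0$ is Lemma~\ref{lem:gap}.
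Suppose that the maximum is attained at $\theta\ge1$.
As $R(1,b)=0$, we have $\theta$ strictly below the right end of its range.
By continuity it suffices to treat rational $\theta\ge1$ with this property.
In the low case, let $(a,b)$ be the argument of $R$ in~\eqref{eq:E1}.
The increasing map $v\mapsto v/(1+\theta v)$ sends $a$ to $\alpha$ and $b$ to $\beta$.
So Lemmas~\ref{lem:gap} and~\ref{lem:members} give the lower bound $\sigma R(a,b)$.
In the high case, use the mirrored pair and the second construction of Lemma~\ref{lem:members}.\qed
\end{proof}

\subsubsection{Moving the threshold with additional members.}
With one data point, we change the value by making new members compete for the attacker's probability.

\begin{lemma}\label{lem:members}
Fix a rational $\theta\ge1$, and consider an instance of the form~\eqref{eq:faces} with optimal value $v$.
By adding a constant number of members and coordinates, one can change the optimal value to $\frac v{1+\theta v}$, and also to $1-\frac{1-v}{1+\theta(1-v)}$.
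\end{lemma}
\begin{proof}
Let $\theta=N/h$ with integers $1\le h\le N$.
Replace $\mathcal K$ by $\mathcal K\times\Reals_{\ge0}^N$.
For $j\in\mathbb Z_N$, let $W_j$ consist of the $h$ cyclically consecutive new coordinates that start at $j$, and add a new member $j$.
All members are again defined by~\eqref{eq:faces}, with sets $Z$ given below.
A point of the new cone with coordinate sum $1$ is a convex combination of an old point and new unit vectors.
It fools a member only if all its constituents do.
So we may assume that an attack uses old points with some total probability $p$, and new unit vectors otherwise.

For the first value, add all new coordinates to each old $Z_i$.
For the new member $j$ take all coordinates outside $W_j$.
Old points then fool only old members, and each new unit vector fools only a fraction $1/\theta$ of the new members.
The best value for given $p$ is $\min\{pv,(1-p)/\theta\}$, whose maximum is $v/(1+\theta v)$.

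For the second value, keep the old $Z_i$ and take $W_j$ for the new member $j$.
Old points now fool all new members.
Each new unit vector fools all members except a fraction $1/\theta$ of the new ones.
The best value for given $p$ is $1-\max\{p(1-v),(1-p)/\theta\}$, whose maximum is as claimed.\qed
\end{proof}

\section{Circuit Encodings}\label{sec:alg}
We now prove the upper bounds by encoding the verification problems as satisfiability queries.
The circuits guess only a short description of a set of members.
They check it by linear programming, which takes polynomially many gates and no further inputs.
Satisfying assignments are found by self-reduction, and errors are made negligible by repetition.

\subsection{Exact encoding}
\begin{lemma}\label{lem:exactalg}
On $q$-convex instances, $\Att(\alpha,\alpha)$ has exponent at most $\sigma\log(q+1)$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:dual} is a linear program in $w$ and variables $v_{\vec x}$, with a constraint $v_{\vec x}\ge w(S)$ for every $S$ that is foolable at $\vec x$.
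The ellipsoid method solves it with polynomially many separation queries~\cite{GLS88}.
A violated constraint at $\vec x$ is witnessed by choosing, for each member, one of its $q$ systems or none.
A circuit with $\lceil k\log(q+1)\rceil$ inputs can test whether some perturbation satisfies the chosen systems and whether the chosen members have weight above $v_{\vec x}$.\qed
\end{proof}

\subsection{Encoding with a gap}
With a gap it is enough to describe a heavy subset of a foolable set.
Call an affine function $\phi$ \emph{admissible} if $\phi(0)\le0\le\phi(1)\le1$.
Then $\phi$ is nondecreasing and $\phi(a)\le a$ on $[0,1]$.
Write $\phi_+=\max(\phi,0)$, and let $\cost_\phi$ be the least concave majorant of $a\mapsto R(a,\phi_+(a))$ on $[0,1]$.

\begin{lemma}\label{lem:describe}
For every $\eta>0$ there is a polynomial-time decoder with the following property.
Let $w$ be a distribution on $[k]$, let $S\subseteq[k]$, and let $\phi$ be admissible.
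Then, given $w$ and a suitable self-delimiting string of at most $(\cost_\phi(|S|/k)+\eta)k+O_\eta(1)$ bits, the decoder outputs a set $U\subseteq S$ with $w(U)\ge\phi(w(S))-\eta$.
\end{lemma}
\begin{proof}
Let $t$ be a large constant.
For $0\le u\le s\le t$, fix a family of $u$-subsets of $[t]$ such that every $s$-subset contains one of them.
Choosing $\lceil t\binom tu/\binom su\rceil$ sets at random works, as each $s$-subset is missed with probability at most $\exp(-t)<2^{-t}$.

Sort the members by decreasing weight.
Split off the first $m$, where $t/\eta\le m<t/\eta+t$ and $t$ divides $k-m$.
(If $k$ is too small for this, describe $S$ outright.)
On these members let $U$ agree with $S$, which takes $m$ bits.
Cut the other members into consecutive blocks of size $t$.
In a block that contains $s$ members of $S$, put $u=\lceil t\phi_+(s/t)\rceil\le s$.
Let $U$ consist there of a set of the family for $(s,u)$ that lies in $S$.

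By~\eqref{eq:binom} and the uniform continuity of $R$, we can write down $s$, $u$, and the index of this set in $t(\cost_\phi(s/t)+\eta)$ bits, once $t$ is large in terms of $\eta$.
Since $\cost_\phi$ is concave and nonnegative, Jensen's inequality gives the bound on the total length.

As $\phi$ is affine, $w(U)-\phi(w(S))=\sum_iw_i\xi_i$ with $\xi_i=\mathbf 1_U(i)-\phi(\mathbf 1_S(i))\ge-1$.
The first $m$ of the $\xi_i$ are nonnegative.
In each block their sum is $u-t\phi(s/t)\ge0$.
So a block contributes at least $-t$ times the difference between its largest and smallest weight.
These differences add up to at most the $(m+1)$-st largest weight, which is at most $1/m$.
The total is therefore at least $-t/m\ge-\eta$.\qed
\end{proof}

\begin{lemma}\label{lem:boost}
Let $\beta'>\beta$ and $\rho\ge0$, and consider a class of $1$-convex instances.
Suppose that for every instance in it with $\Opt\ge\alpha$ and every distribution $w$, there are foolable sets $S_{\vec x}$ and admissible functions $\phi_{\vec x}$ with
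\[\cost_{\phi_{\vec x}}(|S_{\vec x}|/k)\le\rho\ \text{ for all }\vec x\in X,\qquad\frac1{|X|}\sum_{\vec x\in X}\phi_{\vec x}(w(S_{\vec x}))\ge\beta'.\]
Then $\Att(\alpha,\beta)$ has exponent at most $\sigma\rho$ on this class.
\end{lemma}
\begin{proof}
Let $0<\eta\le(\beta'-\beta)/2$.
Given $w$ and $\vec x$, we find the heaviest foolable set that the decoder of Lemma~\ref{lem:describe} outputs on strings of length $(\rho+\eta)k+O_\eta(1)$, together with a perturbation that fools it.
Foolability is a linear program, so a binary search with satisfiability queries on that many inputs suffices.
If $\Opt\ge\alpha$, we obtain a deterministic attack whose vector $L\in[0,1]^k$ of mean losses satisfies $\langle w,L\rangle\ge\beta'-\eta$.

The multiplicative-weights method~\cite{FS99} adaptively chooses $O(\eta^{-2}\log(k+1))$ distributions $w$.
If each is answered by some $L\in[0,1]^k$ with $\langle w,L\rangle\ge v$, then every entry of the average answer is at least $v-\eta$.
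So if $\Opt\ge\alpha$, the uniform distribution over the attacks found has value at least $\beta'-2\eta\ge\beta$.
We compute its value and accept if that is at least $\beta$, which cannot happen when $\Opt<\beta$.
The exponent is at most $\sigma(\rho+\eta)$, and $\eta$ is arbitrarily small.\qed
\end{proof}

By the continuity of $E$ and $E_1$, it suffices below to verify the hypothesis of Lemma~\ref{lem:boost} with $\beta'=\beta$.
We can then apply this to a slightly larger value of $\beta$.

\begin{lemma}\label{lem:many}
On $1$-convex instances, $\Att(\alpha,\beta)$ has exponent at most $\sigma E(\alpha,\beta)$.
\end{lemma}
\begin{proof}
If $\Opt\ge\alpha$, then~\eqref{eq:dual} gives, for every $w$, foolable sets $S_{\vec x}$ of mean weight at least $\alpha$.
So we only need one admissible $\phi$ with $\phi(\alpha)=\beta$ and $R(a,\phi_+(a))\le E(\alpha,\beta)$ for all $a$.
As $R(a,0)=0$, only points with $\phi(a)>0$ matter.

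Put $r=\beta/\alpha$ and $r'=(1-\alpha)/(1-\beta)$.
The line through $(\alpha,\beta)$ with slope $s$ is admissible for $r\le s\le1/r'$.
Along the two extreme lines, $R$ equals $F(ra,r)$ and $F(1-a,r')$, respectively.
By~\eqref{eq:peak}, these lines settle the low and the high case.

At $(\alpha,\beta)$ we have $\partial_bR=\log\frac{1-\beta}{\alpha-\beta}>0$. Put $s=-\partial_aR/\partial_bR$.
The pair is low exactly if the derivative of $R$ along the first extreme line is positive, that is, if $s<r$.
Likewise, it is high exactly if $s>1/r'$.
These cases are disjoint, because $r<1<1/r'$.
In the central case, the line of slope $s$ is admissible and $R$ is stationary along it at $(\alpha,\beta)$.
The second derivative of $R$ along this line is a positive multiple of
\[\frac{(1-s)^2}{a-b}-\frac1a-\frac{s^2}{1-b}.\]
If $s\le1$, then $\phi(0)\le0$ gives $a-b\ge(1-s)a$, so the first term is at most $1/a$.
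If $s>1$, then $\phi(1)\le1$ gives $a-b\ge(1-b)(s-1)/s$, so the first term is at most $s^2/(1-b)$.
Hence $R$ is concave along the line, and its maximum there is $R(\alpha,\beta)$.\qed
\end{proof}

For one data point we can let $\phi$ depend on the size of the set, because the average size is under control.

\begin{lemma}\label{lem:one}
Let $(\alpha,\beta)$ be low or high.
On $1$-convex instances with one data point, $\Att(\alpha,\beta)$ has exponent at most $\sigma E_1(\alpha,\beta)$.
\end{lemma}
\begin{proof}
We first show that for a low pair there is an $s>0$ such that $r_0=\beta/\alpha+s\beta\le1$ and
\begin{equation}\label{eq:line}
F(b,r_0-sb)\le E_1(\alpha,\beta)\quad\text{whenever }0\le b\le r_0-sb.
\end{equation}
The function $F$ is concave along every line $r=r_0-sb$ with $s>0$ and $r_0\le1$.
Indeed, put $y=sb\le1-r$ and $L=-\ln(1-r)\ge r$.
The second derivative in $b$, multiplied by $b\ln2$, is
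\[-\frac1{1-b}-\frac{2yL}{r^2}+\frac{y^2}{r^2}\Big(\frac1{1-r}-\frac{2L}r\Big)
\le-1+\frac{y^2(2r-1)}{r^2(1-r)}\le-1+\frac{y^2}{1-r}<0.\]
Let $\Delta=1/\beta-1/\alpha$.
In the coordinates $(b,r)$, the points in~\eqref{eq:E1} are those with $r=1-\Delta b$ and $\beta\le b\le r$.
Let $s^*=\partial_bF/\partial_rF$ at $(\beta,\beta/\alpha)$, which is positive because the pair is low.
Take $s=\min(s^*,\Delta)$, so that $r_0\le1$.
If $s=s^*$, then $F$ is stationary along the line at $b=\beta$, and its maximum is $R(\alpha,\beta)\le E_1(\alpha,\beta)$.
Otherwise the line is $r=1-\Delta b$, and $F$ increases along it at $b=\beta$, so its maximum is $E_1(\alpha,\beta)$.
This proves~\eqref{eq:line}.

Now let $\Opt\ge\alpha$ and fix $w$.
Subsets of foolable sets are foolable.
So by dropping members at random we obtain a random foolable set $S$ that contains each member with probability exactly $\alpha$.
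In particular, $\Ex[w(S)]=\Ex[|S|/k]=\alpha$.

In the low case put $r_S=r_0/(1+s|S|/k)$.
Then $\Ex[\beta/r_S]=\alpha$, so some outcome $S$ has $r_Sw(S)\ge\beta$.
Take $\phi(a)=r_Sa$.
Since $F$ is concave in $b$, we have $\cost_\phi(|S|/k)=F(b,r_S)$ with $b=r_S|S|/k$.
Here $r_S=r_0-sb$, so~\eqref{eq:line} bounds the cost by $E_1(\alpha,\beta)$.

In the high case take $s$ and $r_0$ for the mirror image, and put $y_S=1-|S|/k$ and $r_S=r_0-sy_S$.
Then $\Ex[(1-\beta)r_S]=1-\alpha=\Ex[1-w(S)]$.
As $1-w(S)\ge0$ and $1-\alpha>0$, some outcome $S$ has $r_S>0$ and $1-w(S)\le(1-\beta)r_S$.
The function $\phi(a)=1-(1-a)/r_S$ is admissible, and $\phi(w(S))\ge\beta$.
Moreover, $R(a,\phi_+(a))$ is at most $F(\min\{1-a,b^*(r_S)\},r_S)$, which is concave in $a$.
With $b=\min\{y_S,b^*(r_S)\}$ we have $b\le r_S\le r_0-sb$, and therefore
\[\cost_\phi(|S|/k)\le F(b,r_S)\le F(b,r_0-sb)\le E_1(\alpha,\beta).\]
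In both cases Lemma~\ref{lem:boost} applies.\qed
\end{proof}

This completes the proofs of Theorems~\ref{thm:exact}, \ref{thm:gap}, and~\ref{thm:single}.

\section{Conclusion and Future Work}
Verifying an ensemble is hard at every threshold in $(0,1)$, even when each member is easy to verify.
For convex instances, exact and approximate verification are equivalent to circuit satisfiability, at an explicit rate of circuit inputs per member.
Three questions remain open.
For one data point, our bounds do not meet when the maximum in~\eqref{eq:E1} is attained at $0<\theta<1$.
We have not determined the exponent with a gap for $q\ge2$.
Finally, the lower bound of Theorem~\ref{thm:gap} uses a hidden layer, and we do not know whether it holds for linear members.

\begin{thebibliography}{99}
\bibitem{Cygan16} Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlstr\"om, M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms \textbf{12}(3) (2016)
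\bibitem{Esmer22} Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R.: Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481 (2022)
\bibitem{Esmer23} Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R.: Approximate monotone local search for weighted problems. arXiv:2308.15306 (2023)
\bibitem{FS99} Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games Econ. Behav. \textbf{29}, 79--103 (1999)
\bibitem{Froese25} Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. Preprint (2025)
\bibitem{Gnecco25} Gnecco Heredia, L., Negrevergne, B., Chevaleyre, Y.: Lattice climber attack: Adversarial attacks for randomized mixtures of classifiers. arXiv:2506.10888 (2025)
\bibitem{GJPR20} Gross, D., Jansen, N., P\'erez, G.A., Raaijmakers, S.: Robustness verification for classifier ensembles. arXiv:2005.05587 (2020)
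\bibitem{GLS88} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{Katz17} Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: An efficient SMT solver for verifying deep neural networks. In: CAV (2017)
\bibitem{LVW18} Lincoln, A., Vassilevska Williams, V., Williams, R.: Tight hardness for shortest cycles and paths in sparse graphs. In: SODA (2018)
\bibitem{Marx13} Marx, D.: Completely inapproximable monotone and antimonotone parameterized problems. J. Comput. Syst. Sci. \textbf{79}(1) (2013)
\bibitem{Meunier21} Meunier, L., Scetbon, M., Pinot, R., Atif, J., Chevaleyre, Y.: Mixed Nash equilibria in the adversarial examples game. arXiv:2102.06905 (2021)
\bibitem{MIT26} MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
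\bibitem{PS19} Perdomo, J.C., Singer, Y.: Robust attacks against multiple classifiers. arXiv:1906.02816 (2019)
\bibitem{SL21} S\"alzer, M., Lange, M.: Reachability is NP-complete even for the simplest neural networks. In: Reachability Problems (2021)
\bibitem{SA90} Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. \textbf{3}(3), 411--430 (1990)
\bibitem{Woz57} Wozencraft, J.M.: Sequential decoding for reliable communication. Tech. Rep. 325, Research Laboratory of Electronics, MIT (1957)
\end{thebibliography}

\end{document}
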